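# The Cost of Removing Fractional Exponents from a Single Term of a Polynomial Program

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sherali's method for polynomial programs with rational exponents begins by bounding each term, one factor at a time, by polynomials with integer exponents. We ask how much can be gained by treating a term in $n$ variables as a whole, using arbitrary auxiliary variables and possibly nonconvex polynomial constraints. We prove an explicit lower bound on the error of every such relaxation, in terms of its size, its degree, and the approximate integer relations among the exponents. Consider relaxations of bounded degree and error $\varepsilon$ over $[1/2,1]^n$, where $\ln(1/\varepsilon)$ exceeds $n^8$ and an absolute constant. For most exponent vectors in $(0,1)^n$ with a given denominator $q\ge1/\varepsilon$, the least number of variables and constraints is $\Theta(n\log\log(1/\varepsilon))$. Working factor by factor is therefore optimal in this regime up to a constant. For fixed algebraic exponents that are not all rational, the least size as $\varepsilon\to0$ is $\Theta(r\log\log(1/\varepsilon))$, where $r+1$ is the dimension of the rational span of $1$ and the exponents.

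**Key words:** Polynomial programs, rational exponents, size of relaxations, weighted geometric means, lower bounds.

## 1. Introduction

This paper is concerned with replacing a term

$$x^\gamma\equiv\prod_{j=1}^n x_j^{\gamma_j},\qquad \gamma\in(0,1)^n,\qquad x\in\Omega\equiv\prod_{j=1}^n[\ell_j,u_j]\subseteq[0,1]^n, \tag{1}$$

by a system of the form

$$p_i(x,y,z)\ge0\quad\text{for } i=1,\dots,m. \tag{2}$$

The scalar $y$ stands for the value of the term, and $z$ is a vector of auxiliary variables. The $p_i$ are ordinary polynomials with arbitrary real coefficients, and an equation counts as two inequalities. Given $\varepsilon>0$, we call (2) an *upper $\varepsilon$-relaxation* of (1) if

- **(R1)** for each $x\in\Omega$, some point $(x,x^\gamma,z)$ is feasible, and
- **(R2)** each feasible point has $x\in\Omega$ and $y\le x^\gamma+\varepsilon$.

A *lower $\varepsilon$-relaxation* has $y\ge x^\gamma-\varepsilon$ in (R2) instead. An *$\varepsilon$-relaxation* is a system of either kind, and a *two-sided* one is of both kinds. The *size* of (2) is its total number of variables and constraints, and its *degree* is the largest degree of the $p_i$. Convexity is not required, so binary variables are allowed. Throughout, $L\equiv\ln(1/\varepsilon)$.

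Sherali (1998) extends the Reformulation-Linearization Technique (RLT) to rational exponents through a relaxation of this type. His first step splits off the fractional part of each exponent, bounds the resulting factor by a chord and a tangent, and multiplies these bounds. With a variable for each partial product, this is a quadratic system of size $O(n)$. Away from the coordinate hyperplanes its error is of second order in the width of the box, and branching drives the error to zero. He prefers this to an exact conversion to integer exponents, which can require many new variables and constraints or high degrees. We determine how the size of the best possible first step depends on its accuracy.

Earlier work deals mainly with exact representations or with one variable. For a weighted geometric mean of $n$ variables with least common denominator $q$, Wang (2024) proves that an exact representation by inequalities $x_ix_j\ge x_k^2$ needs at least $\max\{n-1,\lceil\log_2q\rceil\}$ of them. For general lifts over three-dimensional second-order cones, his bound is $n/2$. Fawzi et al. (2019) approximate the logarithm with $O(\sqrt L)$ such cones and ask for lower bounds. They also report an unpublished construction by Glineur that uses the arithmetic-geometric mean. Ye and Xie (2021) give constructions and lower bounds for the exponential cone, and Borwein and Borwein (1988) survey the algebraic complexity of univariate elementary functions. For a single term, we know of no earlier lower bound that is the product of $n$ and an unbounded function of the accuracy.

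The usual degree arguments (Strassen, 1973) do not yield such a product. Eliminating the auxiliary variables from a quadratic system of size $s$ gives a hypersurface of degree $2^{O(s)}$. But a Taylor polynomial of total degree $O(n+L)$ already has error $\varepsilon$ on $[1/2,1]^n$, so this degree can certify no more than $s\gtrsim\log(n+L)$. The standard remedy is to adjoin the gradient (Baur and Strassen, 1983). Here the gradient supplies no new function, because $x_j\partial_jx^\gamma=\gamma_jx^\gamma$. Indeed, some terms whose exponents are all irrational have relaxations of size $O(n+\log L)$.

The cost depends on the arithmetic of $\gamma$. With $\|\cdot\|$ denoting the maximum norm, define

$$\psi_\gamma(H)=\min\{|k\cdot\gamma-k_0| : k\in\mathbb Z^n,\ k_0\in\mathbb Z,\ 0<\|k\|\le H\}. \tag{3}$$

Our main result, Theorem 1, applies to any $\varepsilon$-relaxation of size at most $s$ and degree at most $\delta\ge2$ over a box in $[1/2,1]^n$ whose edges have length at least $h$. It states that

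$$\varepsilon>\left(\frac{h\,\psi_\gamma(D^{4n})}{D^{6n}}\right)^{5D^{1/n}},\qquad\text{where } D=(2\delta+2)^{3s}. \tag{4}$$

The outer exponent is $5D^{1/n}$, so it is governed by the size *per variable*. To prove (4), we convert the relaxation into a function having at most $D$ complex critical points. A small oscillating perturbation creates more than $D$ real critical points. We then show that, in the absence of integer relations, the perturbation cannot change the count. This last step uses a residue argument of the kind found in Ax (1971), and a quantitative form of the fact that algebraic curves have rational asymptotic directions in logarithmic coordinates (Bergman, 1971).

Section 2 studies the critical point equations, and Section 3 proves (4). Section 4 combines it with a construction from known ingredients to obtain the optimal orders of growth. Section 5 compares two explicit terms, and Section 6 discusses limitations and open questions.

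## 2. Critical point equations for a relaxation

In this section and the next, fix an $\varepsilon$-relaxation of size at most $s$ and degree at most $\delta\ge2$ over a box $\Omega\subseteq[1/2,1]^n$. Put

$$D=(2\delta+2)^{3s},\qquad \psi=\psi_\gamma(D^{4n}),\qquad R=D^{6n}/\psi,\qquad \rho=R^{-2}. \tag{5}$$

We assume $\psi>0$, since (4) is otherwise trivial. Note that $\psi\le1/2$. Also $s\ge n+2$, so $D\ge216^{\,n+2}$. We use these two facts freely to absorb constants.

We first replace the constraints by a single polynomial.

**LEMMA 1.** *For an upper relaxation, there is a real polynomial*

$$\Psi(x,w)=Q(x,w)-\mu\sum_{i=1}^K w_i^{2\delta+2},\qquad K\le s+2,\quad \deg Q\le2\delta,\quad \mu>0, \tag{6}$$

*such that $v(x)\equiv\max_{w\in\mathbb R^K}\Psi(x,w)$ is continuous and satisfies $|v(x)-x^\gamma|\le2\varepsilon$ on $\Omega$. For a lower relaxation, the same holds with $\mu<0$ and a minimum in place of the maximum.*

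*Proof.* Consider an upper relaxation. Choose $\eta>0$ so that $x^\gamma$ changes by at most $\varepsilon/2$ between points of $\Omega$ at Euclidean distance at most $\eta$. Take a finite $\eta$-net of $\Omega$, lift each of its points by (R1), and let $r_0$ bound the Euclidean norms of these lifts.

Write (2) in new variables $(x',y',z)$, and append the polynomials

$$p_{m+1}=r_0^2-\|(x',y',z)\|_2^2,\qquad p_{m+2}=\eta^2-\|x-x'\|_2^2.$$

Let $w=(x',y',z,\zeta)$ with $\zeta\in\mathbb R^{m+2}$, and let $E=\sum_{i=1}^{m+2}(p_i-\zeta_i^2)^2$. The set $S=\{(x,w):x\in\Omega,\ E=0\}$ is compact, and $y'\le x^\gamma+3\varepsilon/2$ on it. Above each $x\in\Omega$, it contains a point with $y'\ge x^\gamma-\varepsilon/2$.

Choose $\mu>0$ so that $\mu\sum_iw_i^{2\delta+2}\le\varepsilon$ on $S$, and put $Q=y'-\kappa E$ with $\kappa>0$. Then $v(x)\ge x^\gamma-2\varepsilon$. For the other bound, the set

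$$\Big\{(x,w):x\in\Omega,\ y'-\mu\sum_iw_i^{2\delta+2}\ge x^\gamma+2\varepsilon\Big\}$$

is compact and disjoint from $S$, so $E$ is bounded away from zero on it. For large $\kappa$ we therefore have $\Psi\le x^\gamma+2\varepsilon$ on this set, and the same inequality clearly holds off it.

By (6), $\Psi\to-\infty$ as $\|w\|\to\infty$, uniformly on $\Omega$. Hence the maximum is attained and is continuous in $x$. For a lower relaxation, reverse the signs of $\mu$ and $\kappa$ and argue symmetrically. □

We now let the variables be complex. The equation $\partial\Psi/\partial w_i=0$ expresses $w_i^{2\delta+1}$ as a polynomial of degree at most $2\delta-1$ in $(x,w)$. Applying it to the coordinate of largest modulus shows that

$$\text{on } \{\nabla_w\Psi=0\},\ w \text{ is bounded whenever } x \text{ is bounded.} \tag{7}$$

For $\sigma\in\mathbb C^n$, consider the following system in $(x,y,w)$.

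$$\mathbf{CP}(\sigma):\qquad y=\Psi(x,w),\qquad \nabla_w\Psi=0,\qquad x_j\frac{\partial\Psi}{\partial x_j}=\sigma_jy\quad (j=1,\dots,n). \tag{8}$$

This is a square system of $n+1+K\le3s$ equations, each of degree at most $2\delta+2$. Call a solution *toric* if $x_1\cdots x_ny\ne0$. The toric solutions are the critical points of the multivalued function $x^{-\sigma}\Psi$ at which $\Psi\neq0$.

A *logarithmic solution* is a triple $(t,\varphi,w)$ for which

$$x_j=e^{t_j},\qquad y=e^{\varphi+\gamma\cdot t} \tag{9}$$

gives a solution of (8). Along any differentiable family of toric solutions, in which $\sigma$ may vary, (8) implies

$$\frac{dy}{y}=\sum_j\sigma_j\frac{dx_j}{x_j},\qquad\text{that is,}\qquad d\varphi=(\sigma-\gamma)\cdot dt. \tag{10}$$

We use three standard facts. See Fulton (1998) for the first two and Chirka (1989) for the third.

**(F1)** Consider at most $3s$ polynomial equations of degree at most $2\delta+2$. Each irreducible component of their solution set has degree at most $D$. By taking hyperplane sections, each nonisolated solution lies on an irreducible curve of solutions of degree at most $D$. If there are fewer equations than unknowns, no solution is isolated. If the system is square, it has at most $D$ isolated solutions, counted with multiplicity.

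**(F2)** The coordinates of an irreducible curve of degree at most $D$ are meromorphic functions on a compact Riemann surface, its normalization. Those that do not vanish identically have zeros and poles of order at most $D$. Any two coordinates satisfy an irreducible polynomial equation of total degree at most $D$.

**(F3)** Let $F_\theta:\mathbb C^N\to\mathbb C^N$, $0\le\theta\le1$, be a continuous family of holomorphic maps with no zero on the boundary of a bounded open set $U$. Then each $F_\theta$ has finitely many zeros in $U$. Their number, counted with their positive integer multiplicities, does not depend on $\theta$.

**LEMMA 2.** *Let $d\in\mathbb C^n$ with $\|d\|\le\rho$. Let $\Gamma$ be an irreducible curve of degree at most $D$ in the variables $(x,y,w,\tau)$ on which CP$(\gamma+\tau d)$ holds and $x_1\cdots x_ny\not\equiv0$.*

*(a) At each point of the normalization where $|\tau|\le1$, the functions $x_1,\dots,x_n,y$ are finite and nonzero, and $w$ is finite.*

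*(b) The function $\tau$ is not a constant of modulus at most $1$.*

*In particular, every toric solution of CP$(\gamma)$ is isolated.*

*Proof.* At a point as in (a), let $k_j$ be the order of $x_j$ and $k_0$ the order of $y$. Taking residues in (10) gives $k_0=(\gamma+\tau d)\cdot k$. By (F2), $\|k\|\le D$, and so

$$|k\cdot\gamma-k_0|\le nD\rho<\psi.$$

This forces $k=0$, and then $k_0=0$. The finiteness of $w$ follows from (7).

If (b) failed, then by (a) all coordinates would be holomorphic on a compact Riemann surface, and $\Gamma$ would be a point. Finally, by (F1), a nonisolated toric solution of CP$(\gamma)$ would lie on such a curve with $d=0$ and $\tau\equiv0$, contrary to (b). □

The next lemma is the main step. It places every approximate critical point within a controlled distance of an exact one, as measured by the real norm

$$\mathcal N(t,\varphi)=\max\left\{\frac{\|\operatorname{Re}t\|}{R},\ \frac{\|\operatorname{Im}t\|}{D^3},\ \frac{R\,|\varphi|}{4n}\right\}. \tag{11}$$

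**LEMMA 3.** *Let $(t,\varphi,w)$ be a logarithmic solution of CP$(\sigma)$, where $\|\sigma-\gamma\|\le\rho$. Then CP$(\gamma)$ has a logarithmic solution $(t^*,\varphi^*,w^*)$ with $\mathcal N(t-t^*,\varphi-\varphi^*)\le1$.*

*Proof.* Put $d=\sigma-\gamma$, and regard $\tau$ as an additional unknown in CP$(\gamma+\tau d)$. By (F1), the given solution, with $\tau=1$, lies on a curve $\Gamma$ as in Lemma 2. By part (b), $\tau$ is nonconstant, so it is a branched covering of the Riemann sphere.

Lift the segment from $\tau=1$ to $\tau=0$ to the normalization, starting above the given solution. By part (a), the lift consists of toric solutions. Continuing the logarithms gives a path $(t(\tau),\varphi(\tau),w(\tau))$, $0\le\tau\le1$, that is continuous everywhere and analytic outside a finite set. Let $(t^*,\varphi^*,w^*)$ be its value at $\tau=0$. We bound the three parts of (11) in turn.

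*Step 1: Imaginary parts.* Fix $j$, and let $P(\tau,x_j)=0$ be the irreducible equation given by (F2). Since $\tau$ is nonconstant and $x_j\not\equiv0$, the polynomial $P$ has two terms with different powers of $x_j$. We can therefore choose a real $\theta$ such that $P(\tau,e^{i\theta}\xi)$, as a polynomial in $(\tau,\xi)$, is not proportional to its coefficientwise conjugate.

These two polynomials are irreducible, so they have at most $D^2$ common zeros. Every real zero of the first is a common zero. Hence $\operatorname{Im}t_j(\tau)\in\theta+\pi\mathbb Z$ for at most $D^2$ values of $\tau\in[0,1]$. The range of $\operatorname{Im}t_j$ is thus an interval of length at most $\pi(D^2+1)\le D^3$.

*Step 2: The function $\varphi$.* Let $V$ be the greatest length among the ranges of $\operatorname{Re}t_1,\dots,\operatorname{Re}t_n$. Integrating (10) by parts gives

$$\varphi(\tau_2)-\varphi(\tau_1)=\tau_2\,d\cdot\big(t(\tau_2)-t(\tau_1)\big)-\int_{\tau_1}^{\tau_2}d\cdot\big(t(\tau)-t(\tau_1)\big)\,\mathrm d\tau .$$

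By Step 1, it follows that

$$|\varphi(\tau_2)-\varphi(\tau_1)|\le2n\rho\,(V+D^3)\qquad\text{for all }\tau_1,\tau_2\in[0,1]. \tag{12}$$

*Step 3: Real parts.* Suppose that $V>R$, and number the variables so that $\operatorname{Re}t_1$ has a range of length $V$. Write $x_0=y$ and $I=\{0,2,3,\dots,n\}$, so that $|I|=n$.

For each $j\in I$, take the equation between $x_1$ and $x_j$ given by (F2). It has at most $D^2$ terms. At each point of the path these terms are nonzero and sum to zero, so the two largest moduli differ by a factor of at most $D^2$. Label the point by recording such a pair of terms for each $j\in I$. There are at most $D^{4n}$ labels.

Select $D^{4n}+1$ points of the path whose values of $\ln|x_1|$ are spaced $V/D^{4n}$ apart. Two of them have the same label. Let $\Delta_j$ be the difference in $\ln|x_j|$ between these two. Then $|\Delta_1|\ge V/D^{4n}>D$, and

$$|a_j\Delta_1+b_j\Delta_j|\le4\ln D\le D\qquad\text{for } j\in I. \tag{13}$$

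Here $(a_j,b_j)\ne(0,0)$ is the difference of the exponent vectors of the recorded terms, so $|a_j|,|b_j|\le D$. Because $|\Delta_1|>D$, no $b_j$ is zero.

Define the integers

$$k_1=\prod_{j\in I}b_j,\qquad k_j=-a_jk_1/b_j\quad(j\in I).$$

The vector $k=(k_1,\dots,k_n)$ satisfies $0<\|k\|\le D^n$. By (13),

$$|k_1\Delta_j/\Delta_1-k_j|\le D^{5n}/V\qquad\text{for }j\in I.$$

By (9) and (12), we also have $|\Delta_0-\sum_{j=1}^n\gamma_j\Delta_j|\le4n\rho V$. Multiply this by $|k_1/\Delta_1|\le D^{5n}/V$ and combine the estimates to get

$$|k_0-k\cdot\gamma|\le nD^{5n}\left(\frac1V+4\rho\right)\le\frac{5nD^{5n}}{R}<\psi .$$

This contradicts the definition of $\psi$. Hence $V\le R$, and (12) gives $|\varphi-\varphi^*|\le4n\rho R=4n/R$. □

## 3. A lower bound on the error

**THEOREM 1 (Lower bound).** *Let $\gamma\in(0,1)^n$, and let $\Omega\subseteq[1/2,1]^n$ be a box whose edges have length at least $h>0$. If $x^\gamma$ has an upper or lower $\varepsilon$-relaxation over $\Omega$ of size at most $s$ and degree at most $\delta\ge2$, then (4) holds.*

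*Proof.* We treat an upper relaxation and note the one change needed for a lower relaxation. Put $J=\lfloor D^{1/n}\rfloor+1$, so that $J^n>D$ and $4J+3\le5D^{1/n}$. Suppose that (4) fails. Then $\varepsilon\le(h/R)^{4J+3}$. Since $2^{n+3}\le R$, the number $\lambda\equiv2^{n+3}\varepsilon$ satisfies

$$\lambda\,(R^2/h)^{2J}\le\rho. \tag{14}$$

*Step 1: A region containing at most $D$ exact critical points.* Consider the logarithmic solutions of CP$(\gamma)$ with $\mathcal N(t,\varphi)\le3D+4$. Suppose that two of them give the same $(x,y,w)$. Then they differ by $2\pi ik$ in $t$ and by $2\pi i(k_0-k\cdot\gamma)$ in $\varphi$, where $k$ and $k_0$ are integral. From (11),

$$\|k\|\le\frac{(3D+4)D^3}{\pi}\le D^4,\qquad |k_0-k\cdot\gamma|\le\frac{4nD}{R}<\psi .$$

Thus $k=0$ and $k_0=0$, and the two coincide. The substitution (9) is locally biholomorphic, so it preserves multiplicities. By Lemma 2 and (F1), these logarithmic solutions therefore number at most $D$, counted with multiplicity.

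The $D+1$ intervals $[\nu-1,\nu+1]$, for $\nu=3,6,\dots,3D+3$, are disjoint. Choose $\nu$ so that its interval contains the norm of none of these solutions. By Lemma 3, no logarithmic solution of any CP$(\sigma)$ with $\|\sigma-\gamma\|\le\rho$ has $\mathcal N(t,\varphi)=\nu$.

By (7), we can choose $W$ so that $\|w\|<W$ whenever $\nabla_w\Psi(e^t,w)=0$ and $\mathcal N(t,\varphi)\le\nu$. Define the bounded open set

$$U=\{(t,\varphi,w):\mathcal N(t,\varphi)<\nu,\ \|w\|<W\}.$$

Its boundary contains no logarithmic solution of any CP$(\sigma)$ with $\|\sigma-\gamma\|\le\rho$.

*Step 2: A perturbation that preserves the count.* Let $T_{2J}$ be the Chebyshev polynomial of degree $2J$, and set

$$G_j(t_j)=T_{2J}\left(\frac{2t_j-\ln\ell_j-\ln u_j}{\ln u_j-\ln\ell_j}\right).$$

The denominator is at least $h$, and $|t_j|\le8DR$ on the closure $\bar U$. The Chebyshev recurrence gives $|T_{2J}(\xi)|\le(2|\xi|+1)^{2J}$. Cauchy's estimate on a circle of radius $1$ then yields

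$$|G_j'(t_j)|\le\left(\frac{32DR+9}{h}\right)^{2J}\le(R^2/h)^{2J}\qquad\text{on }\bar U. \tag{15}$$

For $0\le\theta\le1$, substitute (9) and

$$\sigma_j=\gamma_j+\theta\lambda\,G_j'(t_j) \tag{16}$$

into (8). This gives a square system $F_\theta(t,\varphi,w)=0$ of entire functions. By (14) and (15), we have $\|\sigma-\gamma\|\le\rho$ on $\bar U$. By Step 1, no $F_\theta$ vanishes on the boundary of $U$. Since $F_0$ has at most $D$ zeros in $U$, counted with multiplicity, (F3) shows that $F_1$ has at most $D$ zeros in $U$.

*Step 3: More than $D$ real zeros.* For real $t$ with $e^t\in\Omega$, put

$$\bar\varphi(t)=\ln v(e^t)-\gamma\cdot t,\qquad f(t)=\bar\varphi(t)-\lambda\sum_jG_j(t_j).$$

Since $x^\gamma\ge2^{-n}$ and $2^{n+1}\varepsilon\le1/2$, Lemma 1 gives $v>0$ and $|\bar\varphi|\le2^{n+2}\varepsilon=\lambda/2$.

On $[\ln\ell_j,\ln u_j]$, the function $G_j$ takes values in $[-1,1]$. It equals $1$ at $J+1$ points, including both ends, and equals $-1$ between each consecutive pair. These points divide the box of $t$-values into $J^n$ cells. On the boundary of a cell, $f\le(n-2)\lambda+\lambda/2$. At the point of the cell where every $G_j=-1$, we have $f\ge n\lambda-\lambda/2$. So $f$ attains its maximum over the cell at an interior point $\hat t$.

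Let $\hat w$ maximize $\Psi(e^{\hat t},\cdot)$, so that $\nabla_w\Psi=0$ there. Near $\hat t$, the smooth function

$$t\mapsto\ln\Psi(e^t,\hat w)-\gamma\cdot t-\lambda\sum_jG_j(t_j)$$

is at most $f$, and it equals $f$ at $\hat t$. Its gradient therefore vanishes at $\hat t$. These equations say that $(\hat t,\bar\varphi(\hat t),\hat w)$ is a zero of $F_1$. (For a lower relaxation, replace each $G_j$ by $-G_j$ and take minima.)

This zero lies in $U$, because $\hat t$ is real, $\|\hat t\|\le1$, and $|\bar\varphi|\le\rho$. Different cells give different zeros. Thus $F_1$ has at least $J^n>D$ zeros in $U$, contradicting Step 2. □

**REMARK 1.** Theorem 1 limits how fast a relaxation of fixed size can improve under branching. Suppose that $1,\gamma_1,\dots,\gamma_n$ are linearly independent over $\mathbb Q$, or merely that $\psi_\gamma(D^{4n})>0$. On cubes of edge $h$ in $[1/2,1]^n$, the error is then at least a constant times $h^{5D^{1/n}}$. An error of $O(h^p)$ as $h\to0$ therefore requires

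$$s\ge\frac{n\ln(p/5)}{3\ln(2\delta+2)}.$$

## 4. A matching construction

The construction approximates the logarithm of each variable separately, and its ingredients are known. Computing logarithms by the arithmetic-geometric mean is classical (Brent, 1976; Borwein and Borwein, 1987), and the estimate below follows Newman (1985). Its use in conic approximation is due to Glineur, as reported by Fawzi et al. (2019). For the passage from logarithms to power cones, see Friberg (2024).

Fix an integer $p\ge3$, and put $B=2^p$, $\eta=2^{-B/4}$, and $c=\eta^3$. Starting from $(a_0,b_0)$, iterate

$$2a_{i+1}=a_i+b_i,\qquad b_{i+1}^2=a_ib_i,\qquad a_{i+1},b_{i+1}\ge0. \tag{17}$$

Write $M(a_0,b_0)=a_{2p}$, and define

$$\Lambda(\xi)=\ln\frac4c-\frac{\pi}{2M(1,c\xi)}.$$

**LEMMA 4.** *For $\eta\le\xi\le1/\eta$, we have $|\Lambda(\xi)-\ln\xi|\le2\eta$.*

*Proof.* Put $\omega=c\xi\in[2^{-B},\eta^2]$, and start (17) at $(1,\omega)$. The common limit $M_\infty$ lies in every $[b_i,a_i]$. Gauss's formula and the substitution $t\mapsto\omega/t$ give

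$$\mathcal I\equiv\frac{\pi}{2M_\infty}=\int_0^\infty\frac{dt}{\sqrt{(1+t^2)(\omega^2+t^2)}}=2\int_0^{\sqrt\omega}\frac{dt}{\sqrt{(1+t^2)(\omega^2+t^2)}}.$$

In the last expression, the factor $(1+t^2)^{-1/2}$ lies in $[1-\omega/2,1]$. Without that factor, the expression equals $\ln(4/\omega)+2\ln\big((1+\sqrt{1+\omega})/2\big)$, whose second term lies in $[0,\omega/2]$. Since $\sqrt\omega\ln(4/\omega)<2$, we obtain $|\mathcal I-\ln(4/\omega)|\le\sqrt\omega\le\eta$. In particular, $\mathcal I\le B$.

The ratios $\omega_i=b_i/a_i$ satisfy $\omega_{i+1}=2\sqrt{\omega_i}/(1+\omega_i)$. Hence $\omega_{i+1}\ge\sqrt{\omega_i}$ and $1-\omega_{i+1}\le(1-\omega_i)^2$. The first inequality gives $\omega_p\ge1/2$, and the second then gives $1-\omega_{2p}\le2^{-B}$. Therefore $|\pi/(2a_{2p})-\mathcal I|\le B2^{-B}\le\eta$. Adding the two errors proves the lemma. □

**LEMMA 5.** *Let $\gamma\in(0,1)^n$ and $0<\ell,\varepsilon\le1/2$. Over $[\ell,1]^n$, the term $x^\gamma$ has a two-sided quadratic $\varepsilon$-relaxation of size*

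$$O\Big(n\ln\big(2n\ln\tfrac1{\ell\varepsilon}\big)\Big),$$

*with an absolute implied constant. If $\sum_j\gamma_j\le1$, it also has an upper $\varepsilon$-relaxation of this size consisting of linear and three-dimensional second-order cone constraints.*

*Proof.* Take the least $p\ge3$ for which $\eta\le\min\{\ell^n,\varepsilon/(8n)\}$. It suffices to construct systems of size $O(np)$. Impose

$$x\in[\ell,1]^n,\qquad \ell^n\le y\le1,\qquad \Big|\Lambda(y)-\sum_j\gamma_j\Lambda(x_j)\Big|\le4n\eta .$$

Each value of $\Lambda$ is encoded by (17) and one equation for the reciprocal of $a_{2p}$. By Lemma 4, (R1) holds, and each feasible point has $|\ln y-\ln x^\gamma|\le8n\eta\le\varepsilon$. As both $y$ and $x^\gamma$ are at most $1$, we get $|y-x^\gamma|\le\varepsilon$.

For the second claim, put $x_0=1$ and $\gamma_0=1-\sum_{j\ge1}\gamma_j$. Impose $x\in[\ell,1]^n$, $\ell\le y\le1$, and $\sum_{j=0}^n\gamma_j\Lambda(x_j/y)\ge-2\eta$. Lemma 4 gives (R1), and it gives $\ln y\le\ln x^\gamma+4\eta$ at feasible points, which implies (R2). By the homogeneity of $M$, the last constraint holds exactly when there are $\zeta_j\ge0$ with

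$$\frac\pi2\sum_{j=0}^n\gamma_j\zeta_j\le\Big(\ln\frac4c+2\eta\Big)y,\qquad y^2\le\zeta_j\,M(y,cx_j)\quad(j=0,\dots,n).$$

Both means in (17) are nondecreasing in their arguments. In encoding $M(y,cx_j)$, we may therefore replace each quadratic equation by $b_{i+1}^2\le a_ib_i$. All nonlinear constraints are then rotated second-order cones. □

**REMARK 2.** Zero lower bounds are handled by substituting $\ell+(1-\ell)x_j$ for $x_j$, with $\ell=(\varepsilon/n)^{1/\min_j\gamma_j}$. This changes the term by at most $\varepsilon$. For fixed $\gamma$, the size remains $O(n\ln L)$ as $\varepsilon\to0$.

**THEOREM 2 (Rational exponents).** *There are absolute constants $C$ and $L_0$ such that the following statements hold whenever $L=\ln(1/\varepsilon)\ge\max\{L_0,n^8\}$.*

*(a) For every $\gamma\in(0,1)^n$, the term $x^\gamma$ has a two-sided quadratic $\varepsilon$-relaxation over $[1/2,1]^n$ of size at most $Cn\ln L$.*

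*(b) Let $q\ge e^{\sqrt L}$ be an integer. For all but a fraction $e^{-\sqrt L/2}$ of the vectors $\gamma\in\{1/q,\dots,(q-1)/q\}^n$, every $\varepsilon$-relaxation over $[1/2,1]^n$ of degree at most $\delta\ge2$ has size at least*

$$\frac{n\ln L}{12\ln(2\delta+2)}. \tag{18}$$

*For the same vectors, if $[1/2,1]^n$ is covered by at most $e^{\sqrt L}$ sub-boxes, each with its own such relaxation, then one of these relaxations has size at least (18).*

*Proof.* Part (a) follows from Lemma 5, since $n\le L$.

For (b), put $H=L^{n^2}$ and $\chi=e^{-\sqrt L}$. Fix an integer vector $k$ with $0<\|k\|\le H$, an index $j$ with $k_j\ne0$, and all coordinates of $\gamma$ other than $\gamma_j$. The values $\gamma_j\in[0,1]$ for which $k\cdot\gamma$ is within $\chi$ of an integer form at most $H+1$ intervals of total length $2\chi$. These contain at most $2\chi q+H+1$ multiples of $1/q$. Summing over $k$, the fraction of vectors with $\psi_\gamma(H)\le\chi$ is at most

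$$(3H)^n(4\chi+4H/q)\le8H(3H)^n\chi\le e^{-\sqrt L/2}.$$

The last inequality holds for large $L$ because $n^3\ln L\le L^{3/8}\ln L$.

Consider any other $\gamma$. The sub-box of greatest volume has all edges at least $\chi/2$. If its relaxation had size less than (18), then $D<L^{n/4}$ and $D^{4n}<H$. Theorem 1 would give

$$L<5L^{1/4}\left(2\sqrt L+\ln2+\tfrac32n^2\ln L\right),$$

which is false for large $L$. □

For fixed exponents, the relevant quantity is the *rational rank*

$$r(\gamma)=\dim_{\mathbb Q}\operatorname{span}_{\mathbb Q}\{1,\gamma_1,\dots,\gamma_n\}-1 .$$

**THEOREM 3 (Algebraic exponents).** *Let $\gamma\in(0,1)^n$ have algebraic coordinates, with $r=r(\gamma)\ge1$. For all sufficiently small $\varepsilon$, depending on $\gamma$, the least size $s$ of an $\varepsilon$-relaxation over $[1/2,1]^n$ of degree at most $\delta\ge2$ satisfies*

$$\frac{r\ln L}{4\ln(2\delta+2)}\le s\le C\,r\ln L,$$

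*where $C$ is an absolute constant. The upper bound is attained by a two-sided quadratic relaxation.*

*Proof.* Select $r$ exponents that, together with $1$, are linearly independent over $\mathbb Q$, and call this subvector $\gamma'$. Substituting $x_j=1$ for the other variables gives a relaxation for $\gamma'$ of size at most $s$. Liouville's inequality gives $\psi_{\gamma'}(H)\ge c_1H^{-c_2}$, with positive constants depending only on $\gamma$. Theorem 1 then yields $L\le c_3D^{1/r}\ln D$, with $c_3$ depending only on $\gamma$. Hence, as $\varepsilon\to0$,

$$\ln L\le(1+o(1))\frac{\ln D}{r}=(1+o(1))\frac{3s\ln(2\delta+2)}{r}.$$

This proves the lower bound.

The smallest affine subspace defined over $\mathbb Q$ that contains $\gamma$ has dimension $r$, and its rational points are dense in it. So $\gamma=\sum_{i=0}^r\beta_ig^i$, where the $g^i\in(0,1)^n$ are rational and the $\beta_i$ are positive and sum to $1$. Put $z_i=x^{g^i}\in[2^{-n},1]$, so that $x^\gamma=z^\beta$.

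Let $q$ be a common denominator of the $g^i$. The conditions $z_i\ge0$ and $z_i^q=x^{qg^i}$ define $z_i$ exactly, and they can be written as a quadratic system of size independent of $\varepsilon$. Applying Lemma 5 to $z^\beta$ gives a total size of $O(r\ln L)$ once $\varepsilon$ is small. □

## 5. Illustrative example

Let $\vartheta=2^{1/(n+1)}$, and consider over $[1/2,1]^n$ the two terms with exponents

$$\gamma_j=\frac{\vartheta^{\,j}}{2n}\qquad\text{and}\qquad\tilde\gamma_j=\frac{j}{\sqrt2\,n^2},\qquad j=1,\dots,n.$$

Both terms are concave, and each has $n$ distinct irrational exponents.

The second term is cheap. It equals $z^{1/\sqrt2}$, where $z\in[1/2,1]$ is defined by

$$z^{n^2}=\prod_{j=1}^n(x_jx_{j+1}\cdots x_n).$$

This equation takes $O(n)$ multiplications. By Lemma 5, the term has a two-sided quadratic $\varepsilon$-relaxation of size $O(n+\ln L)$ for $L\ge2$.

For the first term, let $H$ be a positive integer, let $0<\|k\|\le H$, and let $k_0$ be an integer nearest to $k\cdot\gamma$. Then $|k_0|\le H$. The number

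$$2n(k\cdot\gamma-k_0)=\sum_{j=1}^nk_j\vartheta^{\,j}-2nk_0$$

is a nonzero algebraic integer in a field of degree $n+1$. Its other $n$ conjugates have modulus at most $4nH$, and its norm is a nonzero integer. Hence $\psi_\gamma(H)\ge(4nH)^{-(n+1)}$, which gives $\psi_\gamma(D^{4n})\ge D^{-10n^2}$.

Theorem 1 with $h=1/2$ now yields $L<85n^2D^{1/n}\ln D\le85n^3D^{2/n}$. For every $n$ and every $\varepsilon\in(0,1)$, an $\varepsilon$-relaxation of degree at most $\delta$ therefore has size

$$s>\frac{n}{6\ln(2\delta+2)}\,\ln\frac{L}{85n^3}. \tag{19}$$

This also gives explicit rational instances. Round $\gamma$ to any rational $\gamma'\in(0,1)^n$ with $\sum_j|\gamma_j-\gamma_j'|\le\varepsilon$. The two terms differ by at most $\varepsilon$ on the box. One new variable and one new constraint turn an $\varepsilon$-relaxation for $\gamma'$ into a $3\varepsilon$-relaxation for $\gamma$. For $\varepsilon<1/3$, (19) thus holds for $\gamma'$ with $s+2$ in place of $s$ and $L-\ln3$ in place of $L$.

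## 6. Summary and extensions

We have determined, up to constant factors, how far the first step of Sherali's scheme can be improved for a single term at high accuracy and bounded degree. Replacing chords and tangents by the arithmetic-geometric mean makes the error doubly exponentially small in the size per variable. Under the hypotheses of Theorem 2, no joint treatment of the factors does better for most exponents, even with nonconvex constraints and $e^{\sqrt L}$ sub-boxes. For fixed algebraic exponents, the savings available as $\varepsilon\to0$ are those given by rational relations among the exponents.

The constants are far from sharp, and the lower bounds exceed the trivial bound $s\ge n$ only at very high accuracy. They say nothing about short decimals such as the exponent $1.852$ in Sherali's pipe network application, for which $\psi$ vanishes. They also concern relaxations that are accurate throughout a box, whereas a particular optimization problem may need accuracy only near its optimal solutions.

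Three questions remain open. The first is the optimal size when $n$ is large relative to $L$. The second is whether a relaxation of fixed size can attain a convergence order exponential in $s/n$, as Remark 1 permits. The third is whether $T$ unrelated powers of one variable require size of order $T\ln L$. Our proof draws its $J^n$ critical points from $n$ independent variables, so it does not apply there.
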